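# A Short Stability Proof for Event-Triggered Vehicle Platoons Under DoS Attacks, With Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Han et al. for dynamic event-triggered vehicle platoons under denial-of-service (DoS) attacks of limited frequency and duration. The theorem assumes a closed-loop and an open-loop matrix inequality. We take the latter in the form $\bar A^TQ+Q\bar A\le\varsigma_2Q$ used in the original proof, and show that the theorem is false with the printed right-hand side $\varsigma_2I$. One continuous Lyapunov function replaces the switched one, and the constraint coupling the triggering parameters is removed. The same proof covers an uncertain power-train constant if both inequalities hold at the two ends of its range. This test replaces the published robust inequality, which we show to be insufficient.

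**Index Terms:** Platoon control, DoS attacks, dynamic event triggering, Lyapunov function, robustness.

## I. Introduction

Vehicles in a platoon keep their spacing by exchanging states over vehicle-to-vehicle (V2V) links. These links have limited bandwidth and can be jammed. Event triggering addresses the first difficulty, and resilient control addresses the second.

Girard [2] introduced the dynamic event-triggered mechanism (DETM). He showed that its internal variable stays nonnegative and added that variable to the Lyapunov function. Distributed versions appear in [3]. For DoS attacks, De Persis and Tesi [4], [5] balanced decay during communication against growth during attacks, using constraints modeled on average dwell time [6]. In particular, [4, Appendix A] treats a static trigger with one quadratic function. This analysis was extended to multi-agent systems in [7] and to dynamic triggers in [8], [9].

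Han et al. [1] combined these ingredients for platoons on directed graphs. Their Theorem 1 is proved by switching between two Lyapunov functions and matching them at both ends of every attack. Their Theorem 2 adds parameter uncertainty through a factorization and a matrix perturbation lemma. We know of no other proof of either result.

Our argument uses Girard's positivity observation, the attack counting of [5], and the standard vertex test for affine matrix inequalities [10]. The contributions are as follows:

- Theorem 1 of [1], with its open-loop inequality in the form used in [1, Eq. (17)], is proved with one continuous function. The attack bounds are retained, and more triggering parameters are allowed.
- A robust theorem follows with no further estimate, provided both matrix inequalities hold at the endpoints of the uncertainty interval.
- Two counterexamples show that neither theorem of [1] holds exactly as printed. The stability proof does not depend on them.

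Section II sets up the model. Section III proves stability. Section IV contains the counterexamples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\mathrm{He}(X)=X+X^T$. The $j$-th component of $x\in\mathbb R^3$ is $x^{(j)}$. The measure of a set of times $\mathcal A$ is $|\mathcal A|$.

## II. PROBLEM FORMULATION

### A. Platoon Model

The leader $0$ and the followers $1,\dots,N$ have states $x_i\in\mathbb R^3$, consisting of position, velocity and acceleration. They obey $\dot x_i=A(\varpi)x_i+B(\varpi)u_i$, where $u_0=0$ and

$$
A(\varpi)=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-\varpi\end{bmatrix},\qquad B(\varpi)=\varpi b,\qquad b=\begin{bmatrix}0\\0\\1\end{bmatrix}.
$$

Here $\varpi>0$ is the reciprocal of the power-train time constant. Its nominal value $\bar\varpi$ gives the matrices $\bar A$ and $\bar B$. The tracking error is $e_i=x_i-x_0-l_{i,0}$, where the constant offset $l_{i,0}$ has only a position component. Put $l_{i,j}=l_{i,0}-l_{j,0}$.

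### B. Communication Topology

The follower graph has adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $\mathcal L$. Let $h_i=1$ if follower $i$ hears the leader, and $h_i=0$ otherwise. Set $\mathcal H=\mathcal L+\mathrm{diag}\{h_1,\dots,h_N\}$.

*Assumption 1:* The full graph contains a spanning tree whose root is the leader.

### C. DoS Attacks

Let $\mathcal A(t_1,t_2)$ be the attacked part of $[t_1,t_2)$, and let $\mathcal N(t_1,t_2)$ count the attacks that begin in this interval.

*Assumption 2* [5]: For some $T_1,T_2,D_1>0$ and $D_2>1$, and all $t_2\ge t_1\ge0$,

$$
|\mathcal A(t_1,t_2)|\le D_1+\frac{t_2-t_1}{D_2},\qquad \mathcal N(t_1,t_2)\le T_1+\frac{t_2-t_1}{T_2}.
$$

During an attack, each vehicle retries with period $h$ until it succeeds. Each attack is thereby prolonged by at most $h$. The union of the prolonged intervals is the *affected* set $\mathcal A^*$, and its complement is $\mathcal S^*$.

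### D. Control Law and Triggering Mechanism

The estimate $\hat x_i$ follows $\dot{\hat x}_i=\bar A\hat x_i$. It is reset to $x_i$ at time $0$ and at each successful transmission. Define

$$
\varepsilon_i=\hat x_i-x_i,\qquad q_i=\sum_{j=1}^Na_{ij}(\hat x_i-\hat x_j-l_{i,j})+h_i(\hat x_i-x_0-l_{i,0}),
$$

and $g_i=\beta_1\|\varepsilon_i\|^2-\beta_2\|q_i\|^2$, where $\beta_1,\beta_2>0$.

On $\mathcal S^*$, vehicle $i$ applies $u_i=-Kq_i$ with $K\in\mathbb R^{1\times3}$, and transmits as soon as $g_i\ge\varphi_i\theta_i$. The internal variable starts from $\theta_i(0)\ge0$. Almost everywhere on $\mathcal S^*$, the DETM satisfies

$$
\dot\theta_i=-\varrho_i\theta_i-\eta_ig_i,\qquad g_i\le\varphi_i\theta_i. \tag{1}
$$

On $\mathcal A^*$, both $u_i$ and $\dot\theta_i$ are zero.

### E. Tracking Error Dynamics

Stacking the vectors gives $q=(\mathcal H\otimes I_3)(e+\varepsilon)$ and

$$
\dot e=\begin{cases}(I_N\otimes A)e-(\mathcal H\otimes BK)(e+\varepsilon),&t\in\mathcal S^*,\\ (I_N\otimes A)e,&t\in\mathcal A^*,\end{cases} \tag{2}
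$$

where $A=A(\varpi)$ and $B=B(\varpi)$. This is the system [1, Eq. (13)] to which both theorems of [1] refer. The sign of $u_i$ and the use of the exact leader state in $q_i$ are taken from that equation.

A *trajectory* consists of locally absolutely continuous $e,\theta_i$ and a measurable $\varepsilon$ that satisfy (1), (2) and $\dot\theta_i=0$ on $\mathcal A^*$ almost everywhere. The estimates below hold for as long as the trajectory exists. Section III-C treats existence for all time.

## III. MAIN RESULTS

We treat the nominal platoon first and then allow uncertainty. Both results use the matrix

$$
\Psi(\varpi)=\begin{bmatrix}\Xi&-\mathcal H\otimes PBK&\mathcal H^T\otimes I_3\\ *&-\frac{\beta_1}{\beta_2}I_{3N}&\mathcal H^T\otimes I_3\\ *&*&-I_{3N}\end{bmatrix},
$$

where $\Xi=\mathrm{He}(I_N\otimes PA-\mathcal H\otimes PBK)+cI_N\otimes P$ and the starred blocks are determined by symmetry.

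### A. Stability Analysis of the Nominal Platoon

*Theorem 1:* Let Assumptions 1 and 2 hold, with $\varpi\equiv\bar\varpi$. Let $\varphi_i,\eta_i\ge0$ and $0<\varsigma_1\le\min\{c,\varrho_1,\dots,\varrho_N\}$. Suppose that $P,Q>0$ and scalars $\phi,\varsigma_2$ satisfy

$$
\Psi(\varpi)<0, \tag{3}
$$

$$
\mathrm{He}(QA(\varpi))\le\varsigma_2Q,\qquad P\le\phi Q,\qquad Q\le\phi P. \tag{4}
$$

Suppose also that, for some $\varsigma_*\in(0,\varsigma_1)$,

$$
T_2>\frac{2\ln\phi+(\varsigma_1+\varsigma_2)h}{\varsigma_*},\qquad D_2>\frac{\varsigma_1+\varsigma_2}{\varsigma_1-\varsigma_*}. \tag{5}
$$

Then there are $C,\alpha>0$ such that every trajectory satisfies

$$
\|e(t)\|^2+\sum_i\theta_i(t)\le C\exp(-\alpha t)\Big(\|e(0)\|^2+\sum_i\theta_i(0)\Big), \tag{6}
$$

with $\theta_i(t)\ge0$. The value $\varsigma_1=\min\{c/\lambda_{\max}(P),\varrho_1,\dots,\varrho_N\}$ used in [1] is always admissible.

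*Proof:* Since $A$ is singular, (4) gives $\varsigma_2\ge0$. It also gives $\phi\ge1$. A number $\varsigma_*$ as in (5) exists exactly when

$$
\gamma:=\frac{2\ln\phi+(\varsigma_1+\varsigma_2)h}{T_2}+\frac{\varsigma_1+\varsigma_2}{D_2}<\varsigma_1. \tag{7}
$$

Fix $\lambda\in(\gamma,\varsigma_1)$ and $\delta>0$ with $\varrho_i-\delta\varphi_i\ge\lambda$ for all $i$. At all times, put

$$
W=V+\sum_i\frac{\theta_i}{\eta_i+\delta},\qquad V=\beta_2\,e^T(I_N\otimes P)e.
$$

By (1), $\dot\theta_i\ge-(\varrho_i+\eta_i\varphi_i)\theta_i$ on $\mathcal S^*$, and $\dot\theta_i=0$ elsewhere. Hence

$$
\theta_i(t)\ge\theta_i(t')\exp\big(-(\varrho_i+\eta_i\varphi_i)(t-t')\big)\ge0,\qquad t\ge t'\ge0. \tag{8}
$$

On $\mathcal S^*$, evaluate the quadratic form $\beta_2\Psi$ at the vector $(e,\varepsilon,q)$. Its value is

$$
\dot V+cV-\sum_ig_i\le0. \tag{9}
$$

Together with (1), this gives

$$
\dot W\le-cV+\sum_i\frac{\delta g_i-\varrho_i\theta_i}{\eta_i+\delta}\le-\lambda W.
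$$

Over an affected interval of length $d$, each $\theta_i$ is constant, and each $e_i$ is multiplied by the transition matrix $\Phi$ of $\dot x=Ax$. By (4),

$$
\Phi^TP\Phi\le\phi\,\Phi^TQ\Phi\le\phi\exp(\varsigma_2d)\,Q\le\phi^2\exp(\varsigma_2d)\,P. \tag{10}
$$

Thus $\exp(\lambda t)W(t)$ can increase only over affected intervals, by a factor of at most $\phi^2\exp((\varsigma_1+\varsigma_2)d)$ for each. The set $\mathcal A^*\cap[0,t)$ consists of at most $n=T_1+t/T_2$ intervals, of total length at most $D_1+t/D_2+hn$. Therefore

$$
\exp(\lambda t)W(t)\le\phi^{2T_1}\exp\big((\varsigma_1+\varsigma_2)(D_1+hT_1)+\gamma t\big)\,W(0).
$$

This proves (6) with $\alpha=\lambda-\gamma$.

For the last assertion, it suffices to show that $\lambda_{\max}(P)>1$. By Assumption 1, the integer matrix $\mathcal H$ is nonzero, so $\|\mathcal Hy\|\ge1$ for some coordinate vector $y$. Let $z=P^{-1}[1,0,0]^T$, so that $z^TPB=0$ and $z^TPAz=z^{(2)}$. Evaluating (3) at $(y\otimes z,\,0,\,\mathcal Hy\otimes z)$ gives $2z^{(2)}+\|z\|^2<0$, that is, $\|z+[0,1,0]^T\|<1$. Hence $1/\lambda_{\max}(P)\le(P^{-1})_{11}=z^{(1)}<1$. ∎

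*Remark 1:* The function $W$ never switches or jumps, and $Q$ serves only to bound the free motion in (10). The weights $1/(\eta_i+\delta)$ handle all $\eta_i\ge0$ in one line, so the condition $1>\varrho_i>\varphi_i(1-\eta_i)\ge0$ of [1] is not needed. By comparison, the derivative computation in [1] is an identity only when $\eta_i\beta_2=1$. That proof also uses $\theta_i\ge0$ and $\varsigma_1\le c$ without checking them.

### B. Robust Stability Analysis

*Theorem 2:* Let $\varpi(t)\in[\varpi_-,\varpi_+]$ be measurable and common to all vehicles. Suppose that the other hypotheses of Theorem 1 hold, with (3) and (4) imposed at both $\varpi_-$ and $\varpi_+$ for the same matrices and scalars. Then (6) holds, with $C$ and $\alpha$ independent of $\varpi(\cdot)$.

*Proof:* Conditions (3) and (4) are affine in $\varpi$, so they hold at $\varpi(t)$ for every $t$. The proof of Theorem 1 does not use the constancy of $\varpi$. ∎

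*Remark 2:* The robust inequality [1, Eq. (18)] is used there only to infer that $\Psi(\varpi)<0$ for every admissible $\varpi$. The endpoint test is equivalent to this property, so the factorization and the perturbation lemma can both be dropped.

Theorem 2 is a corrected version of [1, Theorem 2], which is false by Proposition 2 below. It also requires (4) at the endpoints, whereas [1] states its open-loop inequality only at $\bar\varpi$. We impose this because attacked vehicles coast with the true $\varpi$. We have not determined whether (4) at $\bar\varpi$ alone would suffice.

### C. Exclusion of Zeno Behavior

Assume the hypotheses of either theorem and, as the corresponding argument in [1] also requires, $\varphi_i\theta_i(0)>0$ for all $i$. We follow the usual argument [1], [3].

Suppose that transmissions first accumulate at a finite time. Before that time, (6) bounds all $x_i$. Hence $\hat x_i$ and $u_i$ are bounded, and so is $\dot\varepsilon_i$ between resets. An event requires $\beta_1\|\varepsilon_i\|^2\ge\varphi_i\theta_i$, and (8) bounds the right side away from zero. A fixed positive time therefore separates each reset from the same vehicle's next event. Retries are $h$ apart and only finitely many attacks have begun, so accumulation is impossible. The trajectory thus exists for all $t\ge0$.

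## IV. Counterexamples to the Printed Statements

In this section $N=1$, $\mathcal H=1$, $\beta_2=\eta=h=1$, and the leader has constant speed. We omit vehicle indices and write $J=A(0)$. By a Schur complement, a matrix of the form $\Psi$ with first diagonal block less than $-I$ is negative definite for all large $\beta_1$, whatever its $(1,2)$ block.

### A. The Open-Loop Inequality

The printed condition $\mathrm{He}(Q\bar A)\le\varsigma_2I$ implies the one in (4) when $Q\ge I$. In general it is insufficient.

*Proposition 1:* There are data satisfying all printed hypotheses of [1, Theorem 1] for which a Zeno-free closed-loop trajectory has unbounded $e$.

The idea is that an attack of length $d$ can multiply $\|e\|^2$ by about $d^4$, while the printed conditions account for only $d^2$. The internal variable preserves the excess until the next attack.

*Proof:* Take $k=[m,m,2]$, $\bar\varpi=1/d$ and $K=dk$, so that $\bar BK=bk$. The large parameter $d$ is chosen last, and all constants are independent of it.

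Call the attack-free motion from one transmission to the next an *arc*. On an arc starting at time $0$ from $e(0)=x\ne0$,

$$
\dot q=\bar Aq,\quad\dot\varepsilon=\bar A\varepsilon+bkq,\quad q(0)=x,\quad\varepsilon(0)=0,\quad e=q-\varepsilon=:E(t)x. \tag{11}
$$

For the solution of (11), let $\mu(t)$ and $\nu(t)$ be the maxima of $\|\varepsilon\|$ and $\|q\|$ on $[0,t]$.

*Step 1: Choice of constants.* First replace $\bar A$ by its limit $J$. Then $f=\varepsilon^{(3)}$ is a cubic polynomial, with

$$
f'=mq^{(1)}+mq^{(2)}+2q^{(3)},\qquad f''=mq^{(2)}+mq^{(3)},\qquad f'''=mq^{(3)}.
$$

By scaling and equivalence of norms on cubics, $\max_{[0,t]}|d^jf/dt^j|$ is at most a constant times $t^{-j}\max_{[0,t]}|f|$. Solving for $q$ gives, for $m\ge1$ and an absolute constant $C_0$,

$$
\nu(t)\le C_0m^{-1}(t^{-1}+t^{-3})\,\mu(t). \tag{12}
$$

Integrating (11) and expanding the determinant gives

$$
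\det E(t)=1-2t+m^2t^4\Big(\frac{1-2/m}{12}-\frac{t^2}{120}-\frac{mt^5}{8640}\Big).
$$

Put $t_*=(10C_0/m)^{1/3}$. Fix $m>2$ so large that $t_*<1/2$ and the bracket is positive on $[0,t_*]$. Then $E(t)$ is invertible on that interval.

The matrix $J-bk$ has characteristic polynomial $\zeta^3+2\zeta^2+m\zeta+m$, so it is Hurwitz. Choose $P>0$ with $\mathrm{He}(P(J-bk))=-3I$, then $c>0$ with $cP<I$, and then $\beta_1>1$ so that (3) holds in the limit. By invertibility of $E$ and by (12), we can next choose $L\ge4$ and $T>1$ such that, for all $x\neq0$,

$$
\begin{aligned}
\|\varepsilon(t)\|&<L\|e(t)\| &&(0\le t\le t_*),\\
4\nu(t)&<\mu(t) &&(t_*\le t\le T),\\
(1+\beta_1L^2+T)\,\nu(T)^2&<\mu(T)^2.
\end{aligned} \tag{13}
$$

By homogeneity and compactness, the strict inequalities (3) and (13) persist for $\bar A=A(1/d)$ when $d$ is large.

Fix $0<\varrho<\min\{1,c,c/\lambda_{\max}(P)\}$ with $\exp(5\varrho T/4)\le2$, and set $\varphi=\varrho/4$. These parameters are allowed in [1] and give $\varsigma_1=\varrho$.

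*Step 2: Transmissions continue.* Call a transmission *good* if $0<\varphi\theta\le\beta_1L^2\|e\|^2$ at that instant. We claim that, without attacks, the transmission following a good one occurs within time $T$ and is good.

Since $\dot\theta\le\|q\|^2$, an arc longer than $T$ would satisfy $\beta_1\mu(T)^2\le(1+\beta_1L^2+T)\nu(T)^2$ by (1). This contradicts (13). So the arc ends at some $t\le T$. Just before the reset, $\varphi\theta(t)\le\beta_1\|\varepsilon(t)\|^2$, and it suffices to show that $\|\varepsilon(t)\|\le L\|e(t)\|$.

For $t\le t_*$, this is part of (13). For $t>t_*$, (8) gives $\theta\le2\theta(t)$ along the arc. Then (1) and (13) give

$$
\mu(t)^2\le\mu(t)^2/16+2\|\varepsilon(t)\|^2.
$$

Hence $\|\varepsilon(t)\|\ge\mu(t)/2$, and $\|e(t)\|\ge\|\varepsilon(t)\|-\nu(t)\ge\mu(t)/4$. The claim follows.

By continuity in (11), there is also a constant $t_0>0$ such that $g\le-\|x\|^2/2$ on $[0,t_0]$. Every arc therefore lasts at least $t_0$, which excludes Zeno behavior. Moreover $\theta(t_0)\gtrsim\|x\|^2$, where $\gtrsim$ and $\lesssim$ hide positive constants.

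*Step 3: One attack doubles the error.* Start from a good transmission at time $0$. By homogeneity, assume $\|e(0)\|=1$. Put $s=3\varrho^{-1}\ln d$.

Without attacks, (1) and (9) show that $e^TPe+\theta$ decays at rate at least $\varrho$. By (8), $\theta$ decays at rate at most $5\varrho/4$. Thus, on $[s,s+2T]$,

$$
\|e\|\lesssim d^{-3/2},\qquad d^{-15/4}\lesssim\theta\lesssim d^{-3}.
$$

This window contains a whole arc, starting at some $t_k$, at whose end $\|\varepsilon\|\gtrsim d^{-15/8}$. The first two components of $\varepsilon$ are iterated integrals of the third. So $|\varepsilon^{(3)}(t')|\gtrsim d^{-15/8}$ at some $t'$ in the arc. Since

$$
\varepsilon^{(3)}(t')=\exp\big(-(t'-t_k)/d\big)\,e^{(3)}(t_k)-e^{(3)}(t'),
$$

one of the times $a\in\{t_k,t'\}$ has $|e^{(3)}(a)|\gtrsim d^{-15/8}$.

Attack on $[a,a+d)$. The next successful transmission occurs at $a+d'$ with $d\le d'\le d+1$, and

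$$
e^{(1)}(a+d')=e^{(1)}(a)+d'e^{(2)}(a)+d^2\big(d'/d-1+\exp(-d'/d)\big)\,e^{(3)}(a).
$$

The first two terms are $O(d^{-1/2})$, and the last has modulus $\gtrsim d^{1/8}$. Meanwhile $\theta$ has not changed. For large $d$, this transmission is good and has $\|e\|\ge2$. Repeating the construction makes $e$ unbounded.

*Step 4: The attacks are admissible.* They have length $d$ and begin at least $d+s$ apart. So Assumption 2 holds with $T_1=1$, $T_2=d+s$, $D_1=2d$ and $D_2=1+s/d$.

Take $Q=P/d$ and $\phi=d$. Then $P\le\phi Q$, $Q\le\phi P$, and $\mathrm{He}(Q\bar A)\le\varsigma_2I$ with $0<\varsigma_2=O(1/d)$. For large $d$,

$$
T_2\gamma=\varrho d+2\ln d+O(1)<\varrho d+3\ln d=T_2\varsigma_1.
$$

This is (7), so (5) holds for a suitable $\varsigma_*$. ∎

*Remark 3:* The example also works if retries begin only after a blocked event. If $|q^{(3)}(t')|\ge|\varepsilon^{(3)}(t')|/2$, choose $a=t_k$, which blocks the event at $t_k$. Otherwise choose $a=t'$. Then $q$ and $\varepsilon$ both follow the free motion, and the estimate in Step 3 gives $g\gtrsim d^{1/4}$ at time $a+d/2$. So an event is blocked in this case too.

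### B. The Robust Inequality

In [1], the uncertainty is written as $A-\bar A=F_aV_aD_a$ and $B-\bar B=F_bV_bD_b$, with contractions $V_a,V_b$. For $N=1$, the condition [1, Eq. (18)] is $\tilde\Psi<0$. The symmetric matrix $\tilde\Psi$ is obtained from $\Psi(\bar\varpi)$ by subtracting $PF_b+D_bK$ from the $(1,2)$ block and adding

$$
PF_aF_a^TP+D_aD_a^T+PF_bF_b^TP+D_bK(D_bK)^T
$$

to the $(1,1)$ block.

*Proposition 2:* The nominal hypotheses, with either form of the open-loop inequality, together with $\tilde\Psi<0$ do not imply robust stability. This is so even without attacks.

*Proof:* Take $k=[0.95,1,1]$, $K=k/\bar\varpi$ and $w=[1,0,1]^T/\sqrt2$, and allow $|\varpi-\bar\varpi|\le\bar\varpi/10$. The matrix $G_0=J-bk$ is Hurwitz, with characteristic polynomial $\chi(\zeta)=\zeta^3+\zeta^2+\zeta+0.95$. Moreover,

$$
w^T(\zeta I-G_0)^{-1}b=\frac{1+\zeta^2}{\sqrt2\,\chi(\zeta)},\qquad\chi(\mathrm i\omega)=0.95-\omega^2+\mathrm i\omega(1-\omega^2).
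$$

This transfer function has modulus at most $\sqrt2$ on the imaginary axis. To see this, use the real part of $\chi$ for $|\omega|\le1/2$ and its imaginary part otherwise.

The strict bounded-real lemma [10] states that if $G_0$ is Hurwitz and $\sup_\omega|R(\mathrm i\omega I-G_0)^{-1}b|<1$, then some $P_0>0$ satisfies

$$
Z:=\mathrm{He}(P_0G_0)+P_0bb^TP_0+R^TR<0.
$$

Apply it with $R=\|k\|w^T/10$, and choose $\kappa>0$ with $\kappa^2Z<-2I$. Set

$$
P=\kappa^2P_0,\qquad F_b=bb^T/\kappa,\qquad D_b=\kappa\bar\varpi w/10,\qquad F_a=D_a=\sqrt{\bar\varpi/10}\;bb^T.
$$

These matrices represent the uncertainty, with $V_a=-rI$, $V_b=r\,bw^T$ and $r=10(\varpi-\bar\varpi)/\bar\varpi$.

As $c,\bar\varpi\to0$, the first block of $\tilde\Psi$ tends to $\kappa^2Z$. Fix $c>0$ and $0<\bar\varpi<0.05$ so small that this block is less than $-I$. Then $\tilde\Psi<0$ and $\Psi(\bar\varpi)<0$ for all large $\beta_1$. Take $\varphi=0$, $\varrho=1/2$, $Q=P$, $\phi=1$ and $\varsigma_2$ large. Without attacks, $T_2$ and $D_2$ can be chosen to satisfy (5).

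At $\varpi=0.9\bar\varpi$, the matrix $G=A-BK$ has characteristic polynomial

$$
\zeta^3+0.9(1+\bar\varpi)\zeta^2+0.9\zeta+0.855.
$$

Since $0.81(1+\bar\varpi)<0.855$, Routh's test gives two roots with positive real part and one negative root. Solving Lyapunov equations on the unstable and stable subspaces gives an indefinite symmetric $S$ with $\mathrm{He}(SG)>0$.

The trigger enforces $\|\varepsilon\|\le\|e\|/(\sqrt{\beta_1}-1)$. For large $\beta_1$, the derivative of $e^TSe$ is therefore at least a positive multiple of $\|e\|^2$. So $e^TSe$ grows exponentially whenever it starts positive. As in Step 2 above, the inter-event times have a positive lower bound, so this trajectory exists for all time. ∎

## V. Conclusion

The stability theorem of [1], with the open-loop inequality that its proof uses, follows from one weighted Lyapunov function and one bound on the free motion. No relation among the triggering parameters is needed. The same argument gives robust stability when both matrix inequalities hold at the ends of the uncertainty interval. The two counterexamples show that the printed open-loop and robust inequalities each need correction. Both use a small $\bar\varpi$, and neither concerns the particular design simulated in [1].
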